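\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Limits of Independent Sparse Signalling for Low Probability of Detection Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In low probability of detection (or covert) communication, a message must be delivered while an adversary remains unsure that anything was sent. Using independent sparse code words, Letzepis achieved a peak rate of order $\delta^2/\log(1/\epsilon)$, where $\delta$ bounds the adversary's variational distance and $\epsilon$ the decoding error probability. This paper shows how far that result can be improved. The code book is secret, and the channels are memoryless, have finitely many inputs, obey the square-root law and satisfy a moment condition. The sharp results are asymptotic, with a growing number of messages and $\epsilon\to0$. If no two inputs are perfectly distinguishable, the least block length attainable with independent, permutation-invariant code words is found as $\delta\to0$. It is optimal among all codes, for every message length and adversary, if and only if a matrix of Bhattacharyya distances is copositive, and the peak rate constant is then determined. For a hard-decision receiver the condition fails, and code words sharing a secret support gain a factor that is unbounded as the noise decreases. If two inputs are perfectly distinguishable, the peak rate has order $\delta^2$ even at zero error, and the zero-error covert capacity is expressed through the capacity of a graph.
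\end{abstract}

\section{Introduction}

Some transmitters are put at risk by the mere discovery that they are active. \emph{Low probability of detection} (LPD) communication therefore requires an adversary's observations to look almost the same whether or not a message is sent. On a broad class of memoryless channels the price is the \emph{square-root law} (SRL): $n$ channel uses carry only $O(\sqrt n)$ bits~\cite{Bash,Wang,Bloch}.

In~\cite{Let}, Letzepis applied Gallager's random coding bound to independent sparse code words. For variational distance $\delta$ and error probability $\epsilon$, his rate becomes positive at a block length of order $\log^2(1/\epsilon)/\delta^2$, rises to a peak of order $\delta^2/\log(1/\epsilon)$, and then falls. No converse was given. At the peak, the message length is comparable to $\log(1/\epsilon)$. This is outside the fixed-error regime, whose second-order behaviour for binary inputs was found by Tahmasbi and Bloch~\cite{TB} and by Zhang, Zhou and Li~\cite{ZZL}. The closest LPD result is that of Tahmasbi, Bloch and Tan~\cite{TBT}, whose bounds on the error exponent of binary-input channels agree over a range of rates. In the absence of an adversary, Gallager~\cite{Gal87} found the reliability function per unit energy at all rates for binary inputs, and examined the extent to which such inputs suffice. For binary inputs, the exponent at the receiver used below is his.

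This paper treats arbitrary finite input alphabets, under the assumptions of Section~\ref{sec:prelim}. Section~\ref{sec:det} converts the LPD constraint into a convex problem on code word compositions. Section~\ref{sec:bounds} contains the main results, which hold as the number of messages grows and $\epsilon\to0$. For channels without perfectly distinguishable inputs, and as $\delta\to0$, it finds the limit of independent signalling and a necessary and sufficient condition for that limit to bind all codes. It also finds the least block length for messages of $o(\log(1/\epsilon))$ nats on every channel in the model, including the case of zero error. Section~\ref{sec:ex} evaluates the peak rate for the binary symmetric channel (BSC) and for the additive white Gaussian noise (AWGN) channel with a finite constellation. It then shows that the peak rate of~\cite{Let} can be exceeded by an arbitrarily large factor, and even in order of magnitude. The converse adapts the straight-line and zero-rate arguments of Shannon, Gallager and Berlekamp~\cite{SGB} to words whose weight is much smaller than their length.

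\section{Preliminaries}\label{sec:prelim}

A transmitter (Tx) communicates with a receiver (Rx) in the presence of a detector (Dx). The input alphabet is $\mathcal X=\{0,1,\dots,q\}$, where $0$ is the innocent symbol. Both channels are memoryless, and input $x$ produces the law $P_x$ at the Rx and $Q_x$ at the Dx. The output alphabets are arbitrary. The following is assumed throughout.
\begin{itemize}
\item $P_x\ll P_0$ and $Q_x\ll Q_0$, as in~\cite{Let}. The functions $\Lambda_x=dP_x/dP_0$ and $g_x=dQ_x/dQ_0-1$ have finite fourth moments under $P_0$ and $Q_0$ respectively.
\item Some $P_x$ differs from $P_0$, and $Q_0$ is not a mixture of $Q_1,\dots,Q_q$. This is the SRL case.
\end{itemize}

A \emph{code} is a random code book of $M\ge2$ words of length $n$, together with a decoder. The Tx and Rx know its realisation, while the Dx knows only its distribution. The error probability, averaged over the code book and a uniform message, must not exceed $\epsilon$. The law of the Dx's observation must be within variational distance $\delta$ of $Q_0^n$, where $0<\delta\le1/4$. These parameters are $\epsilon_{\rm dec}$ and $\epsilon_{\rm det}$ in~\cite{Let}. Logarithms are natural, and
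\[
k=\log M,\qquad \ell=\log(1/\epsilon).
\]
Let $n^*(M,\epsilon,\delta)$ be the least block length of a code. The \emph{peak rate} is $R^*(\epsilon,\delta)=\sup_M k/n^*$.

\begin{definition}[Independent signalling]
A code uses independent signalling if, conditionally on some secret variable, its code words are independent and each has a law invariant under permutations of the $n$ positions. The least block length and the peak rate within this class are $n_{\rm ind}$ and $R_{\rm ind}$.
\end{definition}

The class contains the scheme of~\cite{Let} and all constant composition ensembles.

The \emph{composition} $v=(v_1,\dots,v_q)$ of a word counts its non-innocent symbols, and $|v|=\sum_xv_x$ is its \emph{weight}. The composition of the transmitted word is denoted by $V$. For $v\in\mathbb R_+^q$ put
\[
g(v)=\sum_xv_xg_x,\qquad \chi(v)=\|g(v)\|_{L^2(Q_0)}.
\]
By assumption $\chi(v)\asymp|v|$, where $\asymp$ denotes equality up to positive constant factors. For a distribution $p$ on $\mathcal X$, write $\bar p=(p_1,\dots,p_q)$. Then $\chi(\bar p)^2$ is the chi-squared distance used in~\cite{Let}.

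With $\EE_0$ denoting expectation under the innocent input, define
\begin{align*}
e_x(\rho)&=-(1+\rho)\log\EE_0\Lambda_x^{1/(1+\rho)},\\
d(x,x')&=-\log\EE_0\sqrt{\Lambda_x\Lambda_{x'}},\\
K(x,x')&=d(x,0)+d(x',0)-d(x,x').
\end{align*}
The function $e_x$ is non-decreasing and $e_x(1)=2d(x,0)<\infty$. The R\'enyi divergence $e_x(\rho)/\rho$ increases to $D(P_x\|P_0)$ as $\rho\downarrow0$. The Bhattacharyya distance $d$ extends additively to words. Its maximum over pairs of inputs, $d_{\max}$, is infinite exactly when two inputs are perfectly distinguishable.

The $q\times q$ matrix $K$ is \emph{copositive} if its entries are finite and $v^{\mathsf T}Kv\ge0$ for all $v\in\mathbb R^q_+$. Positive semidefiniteness, which is stronger, corresponds to Jelinek's non-negative definite channels~\cite{Jel}.

Limits are taken along arbitrary sequences of parameters with the channels fixed. Constants may depend on the channels.

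\section{Detection Error Probability}\label{sec:det}

Let $\Phi$ be the standard normal distribution function, and put
\[
\psi(y)=2\Phi(y/2)-1,\qquad \Gamma=\psi^{-1}(\delta).
\]
Then $\Gamma\asymp\delta$ and $\Gamma\ge\sqrt{2\pi}\,\delta$, with asymptotic equality as $\delta\to0$. This constant is known from the binary-input analysis of~\cite{TB}. Since $y\psi'(y)/\psi(y)\asymp1$ on $(0,4]$, factors $1+o(1)$ pass through $\psi$ and its inverse on that range.

\begin{lemma}\label{lem:test}
Let $h$ be a unit vector in the span of the $g_x$ such that $\mu_x=\langle h,g_x\rangle>0$ for all $x\ne0$, and put $\mu(v)=\sum_x\mu_xv_x$. There is a constant $C$ such that any random input word meeting the LPD constraint satisfies, for $0<B\le4\sqrt n$,
\begin{equation}\label{eq:test}
\delta\ge\Pr\{\mu(V)\ge B\}\,\psi(B/\sqrt n)-C/\sqrt n.
\end{equation}
\end{lemma}
\begin{proof}
One may assume $n$ is large. Let the Dx, observing $W_1,\dots,W_n$, raise an alarm when $\sum_ih(W_i)>B/2$. Given a word of composition $v$, the sum has mean $m=\mu(v)\asymp|v|$ and variance $\sigma^2=n+O(m)$.

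If $m<B$, then $\sigma=\sqrt n+O(1)$. By the Berry--Esseen theorem the alarm probability is at least $\Phi(-B/(2\sqrt n))-O(n^{-1/2})$. For the innocent word it equals this value up to $O(n^{-1/2})$.

If $m\ge B$ and $|v|\le n/2$, then $\sigma^2\ge n/2$ and, for a constant $C'$,
\[
\frac{m-B/2}{\sigma}\ge\frac{m}{2\sqrt{n+C'm}}\ge\frac{B}{2\sqrt{n+C'B}}.
\]
The alarm probability is then at least $\Phi(B/(2\sqrt n))-O(n^{-1/2})$. If $m\ge B$ and $|v|>n/2$, it is $1-O(1/n)$ by Chebyshev's inequality. Averaging over the word and subtracting the false alarm probability gives~\eqref{eq:test}.
\end{proof}

Call a non-empty set $F\subset\mathbb R_+^q$ \emph{admissible} if it is closed and convex, $0\notin F$, and $F+\mathbb R_+^q\subset F$. Write $\chi(F)=\min_F\chi$.

\begin{corollary}\label{cor:det}
Consider random input words meeting the LPD constraint.

(a) Let $F$ be admissible and $t\to\infty$. Suppose that for all $C,\kappa>0$,
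\begin{equation}\label{eq:H}
\Pr\{|V|\le C\min(t,\sqrt n),\ \operatorname{dist}(V/t,F)\ge\kappa\}\to0.
\end{equation}
Then $\Gamma\sqrt n\ge(1-o(1))\,t\,\chi(F)$.

(b) If $w>0$ and $\Pr\{|V|\ge w\}\ge1/3$, then $\delta\sqrt n\ge cw$, where $c>0$ depends only on the Dx's channel.
\end{corollary}
\begin{proof}
(a) Let $u^*$ minimise $\chi$ on $F$, and let $h_F=g(u^*)/\chi(u^*)$. Convexity gives $\langle h_F,g(u)\rangle\ge\chi(F)$ on $F$. Since $F+\mathbb R^q_+\subset F$, every $\langle h_F,g_x\rangle$ is non-negative. The same construction for $\{u:|u|\ge1\}$ gives a unit vector $h_1$ with $\langle h_1,g_x\rangle>0$ for all $x\neq0$.

Fix a small $\eta>0$ and let $h$ be $(1-\eta)h_F+\eta h_1$, normalised. Then $\mu\ge(1-\eta)\chi(F)$ on $F$. Take
\[
B=\min\{(1-2\eta)t\chi(F),\,4\sqrt n\}.
\]
For large $C$, a weight above $C\min(t,\sqrt n)$ forces $\mu(V)\ge B$. Hence~\eqref{eq:H} gives $\Pr\{\mu(V)\ge B\}\to1$. Also $n\to\infty$, since a bounded subsequence would have $V/t\to0$ and violate~\eqref{eq:H}. Thus $B\to\infty$, and~\eqref{eq:test} gives $\psi(B/\sqrt n)\le(1+o(1))\delta$. As $\psi(4)>0.95$, the first term in $B$ is eventually the smaller. Let $\eta\to0$.

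(b) Take $h=h_1$ and $B=\min\{w\min_x\mu_x,4\sqrt n\}$. If $w$ is at least a large constant $w_0$, then so is $n$, and~\eqref{eq:test} gives $\delta\ge0.28\,\psi(B/\sqrt n)$. This excludes $B=4\sqrt n$ and proves the claim.

If $w<w_0$, concatenate $r$ independent copies of the word. For a suitable constant $r$, the weight is at least $w_0$ with probability at least $1/3$. The variational distance is at most $r\delta$. Either $r\delta>1/4$, or the first case gives $r\delta\sqrt{rn}\ge cw_0$. Both alternatives suffice.
\end{proof}

The matching upper bound uses an orthogonal expansion of the likelihood ratio. See~\cite{HN} for related comparisons of permutation mixtures with product laws.

\begin{lemma}\label{lem:perm}
Let $n\to\infty$, and let the input word have a permutation-invariant law and weight at most $w=O(\sqrt n)$. The variational distance at the Dx is at most
\begin{equation}\label{eq:mix}
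(1+o(1))\frac{\chi(\EE V)}{\sqrt{2\pi n}}+O(w^2/n).
\end{equation}
If $V=v$ is deterministic, the distance is also at most
\begin{equation}\label{eq:fixed}
(1+o(1))\,\psi(\chi(v)/\sqrt n).
\end{equation}
\end{lemma}
\begin{proof}
The Dx's likelihood ratio is $\sum_{S\subset\{1,\dots,n\}}f_S$, where $f_S=\EE_{X}\prod_{i\in S}g_{X_i}(W_i)$. These terms are orthogonal under $Q_0^n$. With $G=\max_x\|g_x\|$, one has $\|f_S\|\le(Gw/n)^{|S|}$. The terms with $|S|\ge2$ therefore have total squared norm at most $\sum_{j\ge2}(G^2w^2/n)^j/j!=O(w^4/n^2)$.

The terms with $|S|=1$ sum to $n^{-1}\sum_ig(\EE V)(W_i)$. By the central limit theorem, this has mean absolute value $(1+o(1))\chi(\EE V)\sqrt{2/(\pi n)}$, uniformly in $\EE V$. This proves~\eqref{eq:mix}.

For~\eqref{eq:fixed}, put $w=|v|$ and pass to a subsequence with $v/\sqrt n\to u$. If $u=0$, use~\eqref{eq:mix}. Otherwise compare the input with independent letters of probabilities $v_x/n$. On any $j$ positions, the absolute differences between the probabilities of the strings of non-innocent letters sum to at most
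\[
\frac{w^j-(w)_j}{n^j}+\frac{(w)_j}{(n)_j}-\frac{(w)_j}{n^j}\le\frac{j^2w^{j-1}}{n^j},
\]
where $(w)_j$ is the falling factorial. The squared $L^2$ distance between the two likelihood ratios is thus at most $w^{-2}\sum_jj^4(G^2w^2/n)^j/j!\to0$. For independent letters, the log-likelihood ratio $Z$ converges under $Q_0^n$ to a normal law with mean $-\chi(u)^2/2$ and variance $\chi(u)^2$. Hence the variational distance $\EE_0(1-e^Z)^+$ tends to $\psi(\chi(u))$.
\end{proof}

\section{LPD Achievability and Converse Bounds}\label{sec:bounds}

For $k,\ell\ge0$, not both zero, define
\begin{equation}\label{eq:N}
\beta_x(k,\ell)=\sup_{0<\rho\le1}\frac{e_x(\rho)}{\ell+\rho k},\qquad
N(k,\ell)=\min\Big\{\chi(v):v\in\mathbb R^q_+,\ \sum_xv_x\beta_x(k,\ell)\ge1\Big\}.
\end{equation}
Each $\beta_x$ is continuous. At $\ell=0$ this follows from lower semicontinuity and $\beta_x(k,\ell)\le D(P_x\|P_0)/k=\beta_x(k,0)$. Hence $N$ is continuous and homogeneous of degree one, and $N\asymp k+\ell$.

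Achievability is proved under the following condition.
\begin{quote}
(C) Either $\delta\to0$, or for each $k,\ell>0$ a single $\rho$ attains all $q$ suprema in~\eqref{eq:N}.
\end{quote}
The second alternative holds for every binary-input channel and for the AWGN channel.

\begin{theorem}\label{thm:ach}
Let $M\to\infty$ and $0<\epsilon\to0$, and assume (C). Then
\[
n^*\le n_{\rm ind}\le(1+o(1))\,N(k,\ell)^2/\Gamma^2.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

To compare with~\cite[Theorem~2]{Let}, let $\mathcal E_0(\rho,p)$ be Gallager's function for a kernel $p$. H\"older's inequality gives $e^{-\mathcal E_0/(1+\rho)}\ge\sum_xp_xe^{-e_x(\rho)/(1+\rho)}$, so
\[
(1+\rho)\big(1-e^{-\mathcal E_0/(1+\rho)}\big)\le\sum_xp_xe_x(\rho).
\]
Every block length certified by that theorem is therefore at least $N^2/(4\delta^2)\ge\frac\pi2N^2/\Gamma^2$. Note also that~\eqref{eq:N} gives each input its own $\rho$, which a single kernel does not allow. This is achieved by choosing secretly one information-bearing symbol for the whole code book. By~\eqref{eq:mix}, the Dx sees only the average composition to first order.

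The next theorem gives three situations in which nothing more can be gained. Let $P_{x,s}$ be the law with density proportional to $\Lambda_x^s$ with respect to $P_0$.

\begin{theorem}\label{thm:conv}
Let $M\to\infty$ and $0<\epsilon\to0$. A sequence of codes satisfies
\[
n\ge(1-o(1))\,N(k,\ell)^2/\Gamma^2
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $K$ is copositive;
\item[(ii)] $d_{\max}<\infty$ and the codes use independent signalling;
\item[(iii)] $kD(P_{x,1/2}\|P_x)\ge\ell D(P_{x,1/2}\|P_0)$ for every $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Case (i) includes every channel whose likelihood ratios $\Lambda_x$ are non-decreasing functions of one real statistic, such as a photon count. Indeed, Chebyshev's association inequality then makes all entries of $K$ non-negative. Case (iii) concerns long messages.

Short messages can be treated on every channel in the model. If $d_{\max}<\infty$, put $\Delta(p)=\sum_{x,x'\in\mathcal X}p_xp_{x'}d(x,x')$ and
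\begin{equation}\label{eq:Nex}
N_{\rm ex}=\inf\Big\{\chi\Big(\sum_j\lambda_j\bar p^{(j)}\Big):\sum_j\lambda_j\Delta(p^{(j)})\ge1\Big\}.
\end{equation}
The infimum is over finite families of numbers $\lambda_j\ge0$ and distributions $p^{(j)}$ on $\mathcal X$. If $d_{\max}=\infty$, let $A(v)$ be the largest number of words of composition $v$ and length $|v|$ that are pairwise at infinite distance, and put
\[
N_0=\inf\{\chi(v)/\log A(v):v\in\mathbb Z_+^q,\ A(v)\ge2\}.
\]

\begin{theorem}\label{thm:short}
Let $M\to\infty$ and $k/\ell\to0$.

(a) If $d_{\max}<\infty$ and $\epsilon>0$, then $n^*\sim N_{\rm ex}^2\ell^2/\Gamma^2$.

(b) If $d_{\max}=\infty$, then $n^*\sim N_0^2k^2/\Gamma^2$. This includes $\epsilon=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

By (b), the largest zero-error code at fixed $\delta$ has $\log M/\sqrt n\to\Gamma/N_0$. Concatenation gives $A(v+v')\ge A(v)A(v')$, so
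\[
\Theta(v)=\lim_{m\to\infty}\frac1m\log A(mv)
\]
exists and $1/N_0=\sup_v\Theta(v)/\chi(v)$. Here $\Theta(v)/|v|$ is the capacity within the type $v/|v|$ of the Rx's confusability graph~\cite{CK}. In particular, if $Q_1=\dots=Q_q$, the zero-error covert capacity is $\Gamma C_0/\|g_1\|$, where $C_0$ is the ordinary zero-error capacity of the Rx's channel.

Part (a) shows that copositivity cannot be weakened.

\begin{corollary}\label{cor:iff}
For an Rx channel with $d_{\max}<\infty$, the following are equivalent.
\begin{enumerate}
\item $K$ is copositive.
\item For every Dx channel in the model, $n^*\sim n_{\rm ind}$ along every sequence with $M\to\infty$, $0<\epsilon\to0$ and $\delta\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems~\ref{thm:ach} and~\ref{thm:conv} give $n_{\rm ind}\sim N^2/\Gamma^2$, and the same for $n^*$ if $K$ is copositive. Otherwise some distribution $p$ satisfies
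\[
2\sum_xp_xd(x,0)-\Delta(p)=\bar p^{\mathsf T}K\bar p<0.
\]
Let $Q_0$ be uniform on $\{\pm1\}$. For $x\ne0$ take $g_x(w)=\gamma(2d(x,0)+\eta)w$, with small $\gamma,\eta>0$. Since $\beta_x(0,1)=2d(x,0)$, one has $N(0,1)\ge\gamma$. However, $N_{\rm ex}\le\chi(\bar p)/\Delta(p)<\gamma$. By Theorem~\ref{thm:short}(a), $n^*/n_{\rm ind}$ tends to a limit below one when $k/\ell\to0$.
\end{proof}

The peak rate involves all $M$, so it also requires a bound that is uniform in $M$.

\begin{lemma}\label{lem:crude}
Let $\lambda_2=\max_x\log\EE_0\Lambda_x^2$. For all $M\ge2$ and $\epsilon\le e^{-6}$,
\[
\delta\sqrt{n^*}\ge c\max\{k/\lambda_2,\ \ell/d_{\max}\},
\]
where $c>0$ depends only on the Dx's channel. The second term is omitted if $d_{\max}=\infty$.
\end{lemma}
\begin{proof}
Call a code word good if its error probability is at most $\sqrt\epsilon<0.05$. The transmitted word is good with probability at least $0.95$. By the Cauchy--Schwarz inequality, the decoding set of a good word of weight below $k/(4\lambda_2)$ has $P_0^n$-probability at least $0.9M^{-1/4}$. A code book therefore has at most $\lfloor M^{1/4}/0.9\rfloor\le M/2$ such words.

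For two good words, the Bhattacharyya lower bound on the sum of their error probabilities gives
\begin{equation}\label{eq:pair}
2\sqrt\epsilon\ge\tfrac12e^{-2d(\bx,\bx')},\qquad\text{and hence}\qquad d(\bx,\bx')\ge\ell/8.
\end{equation}
So at most one good word has weight below $\ell/(16d_{\max})$. Apply Corollary~\ref{cor:det}(b) to each of the two weight thresholds.
\end{proof}

\begin{corollary}\label{cor:peak}
Let $\epsilon\to0$, and put $\Pi=\max_{a>0}a/N(a,1)^2$.

(a) If $d_{\max}=\infty$, then $R^*\asymp\delta^2$, also at $\epsilon=0$. Otherwise $R^*\asymp\delta^2/\ell$.

(b) If $d_{\max}<\infty$, then $R_{\rm ind}\le(1+o(1))\Pi\Gamma^2/\ell$. If $K$ is copositive, then $R^*\le(1+o(1))\Pi\Gamma^2/\ell$. Under (C), both bounds are asymptotic equalities.
\end{corollary}
\begin{proof}
The upper bounds in (a) follow from Lemma~\ref{lem:crude}. If $d_{\max}=\infty$, send one of two perfectly distinguishable symbols in a secret uniform position. By~\eqref{eq:mix}, $n=O(\delta^{-2})$ suffices. If $d_{\max}<\infty$, apply Theorem~\ref{thm:ach} with $k\sim\ell$ and a single non-innocent input with $P_x\neq P_0$. This gives $R_{\rm ind}\ge c\delta^2/\ell$.

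By this lower bound and Lemma~\ref{lem:crude}, only $k\asymp\ell$ matters in either supremum in (b). Theorems~\ref{thm:ach} and~\ref{thm:conv} then apply, and $k/N(k,\ell)^2=a/(\ell N(a,1)^2)$ for $a=k/\ell$.
\end{proof}

\section{LPD Communication Examples}\label{sec:ex}

The first two examples are the channels considered in~\cite{Let}. The third differs from the second only in the Rx's front end. In all three, $\epsilon\to0$ and $\delta\le1/4$ may be fixed.

\subsection{Binary Symmetric Channel}

\begin{theorem}
For BSCs with crossover probabilities $p,p_{\rm Dx}\in(0,1/2)$ at the Rx and Dx,
\begin{equation}\label{eq:bsc}
R^*\sim\frac{\Gamma^2}{4\ell}\,\frac{p_{\rm Dx}(1-p_{\rm Dx})}{(1-2p_{\rm Dx})^2}\,\log^2\frac1{4p(1-p)}.
\end{equation}
\end{theorem}
\begin{proof}
Here $q=1$, so $K$ is copositive and (C) holds. Maximising first over $a$ gives $a=1/\rho$ and $\Pi=\max_\rho e_1(\rho)^2/(4\rho\|g_1\|^2)$. Put $\theta=\frac12\log\frac{1-p}{p}$ and $u=\frac{1-\rho}{1+\rho}$. Since $y\mapsto\log\cosh\sqrt y$ is concave,
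\[
e_1(\rho)=(1+\rho)\log\frac{\cosh\theta}{\cosh u\theta}\le\frac{4\rho}{1+\rho}\log\cosh\theta\le\sqrt\rho\,e_1(1).
\]
The maximum is thus at $\rho=1$, where $e_1(1)=-\log(4p(1-p))$. Finally, $\|g_1\|^2=(1-2p_{\rm Dx})^2/(p_{\rm Dx}(1-p_{\rm Dx}))$.
\end{proof}

The peak is attained with $k\sim\ell$. For $p=0.1$ and small $\delta$,~\eqref{eq:bsc} is about $2.56$ times the rate given by~\cite[Corollary~3]{Let} with $\rho=1$.

\subsection{AWGN Channel}

\begin{theorem}
Let $\mathcal X\subset\mathbb R$ be a finite constellation containing $0$ and at least one other point, and let the noise variances be $\sigma_{\rm Rx}^2$ and $\sigma_{\rm Dx}^2$. Then
\[
R^*\sim\frac{\Gamma^2S_{\mathcal X}^2}{64\,\sigma_{\rm Rx}^4\,\ell},\qquad
S_{\mathcal X}=\max_{v\ne0}\frac{\sum_xv_xx^2}{\chi(v)},\qquad
\sup_{\mathcal X}S_{\mathcal X}=\sqrt2\,\sigma_{\rm Dx}^2.
\]
\end{theorem}
\begin{proof}
The matrix $K(x,x')=xx'/(4\sigma_{\rm Rx}^2)$ is copositive, and $e_x(\rho)=\frac{\rho}{1+\rho}\frac{x^2}{2\sigma_{\rm Rx}^2}$, so (C) holds. The maximum defining $\Pi$ is at $a=\rho=1$.

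The unit vector $h(w)=(w^2/\sigma_{\rm Dx}^2-1)/\sqrt2$ has $\langle h,g_x\rangle=x^2/(\sqrt2\sigma_{\rm Dx}^2)$, which bounds $S_{\mathcal X}$ from above. For $\mathcal X=\{0,\pm A\}$ and $v=(\frac12,\frac12)$, one has $\chi(v)^2=\cosh(A^2/\sigma_{\rm Dx}^2)-1$. The bound is approached as $A\to0$.
\end{proof}

For small $\delta$, finite constellations therefore improve the AWGN peak rate of~\cite[Theorem~4]{Let} by any factor below $\pi/2$, and by no larger factor.

\subsection{Hard-Decision Receiver}

Take $\mathcal X=\{0,+,-\}$ and suppose the Rx keeps only the sign of its observation. Then $P_0$ is uniform, and each of the inputs $\pm$ is inverted with probability $p<1/2$. Put $z=2\sqrt{p(1-p)}$. For $p>0$,
\[
d(+,-)=-\log z,\qquad d(\pm,0)=-\tfrac12\log\tfrac{1+z}{2}.
\]
The entries of $K$ sum to $2\log\frac{4z}{(1+z)^2}<0$, so $K$ is never copositive.

\begin{theorem}
Fix any Dx channel in the model. There are $c,C>0$, independent of $p$, such that for each $0<p\le1/32$ and all sufficiently small $\epsilon$,
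\[
R_{\rm ind}\le C\,\frac{\delta^2}{\ell},\qquad
c\,\frac{\delta^2}{\ell}\log\frac1p\le R^*\le C\,\frac{\delta^2}{\ell}\log\frac1p.
\]
For $p=0$, $R^*\asymp\delta^2$.
\end{theorem}
\begin{proof}
Since $e_\pm(\rho)\le\rho\log2$, one has $N(a,1)\ge c(1+a)$ uniformly in $p$. Corollary~\ref{cor:peak}(b) then bounds $R_{\rm ind}$. Also $\lambda_2\le\log2$, and $d=d(+,-)=d_{\max}$ satisfies $d\ge1$ and $d\asymp\log(1/p)$. Lemma~\ref{lem:crude} gives the upper bound on $R^*$.

For the lower bound, put $w=\lceil8\ell/d\rceil$. The Gilbert bound supplies $M=\lceil e^{w/8}\rceil$ words in $\{+,-\}^w$ with pairwise Hamming distance at least $w/4$. Place them all in the same $w$ secret uniform positions. The error probability is at most $e^{w/8-wd/4}\le\epsilon$. By~\eqref{eq:mix}, $n=O(w^2/\delta^2)$ suffices, so the rate is at least $c\delta^2/w$. The case $p=0$ is Corollary~\ref{cor:peak}(a).
\end{proof}

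All of these channels, including $p=0$, satisfy the domination assumptions of~\cite{Let}.

\section{Conclusion}

This paper examined how far the block length and peak rate obtained from independent sparse code words can be improved on finite-input SRL channels. The order $\delta^2/\log(1/\epsilon)$ of the peak rate is optimal exactly when no two inputs are perfectly distinguishable. In that case, for small $\delta$, independent signalling is asymptotically optimal against every adversary and at every message length exactly when $K$ is copositive. The least block length for short messages was found without that condition, and with it the zero-error covert capacity.

The constants are asymptotic and do not give numerical bounds at a prescribed $\epsilon$. The peak rate constant is not determined in general when $K$ is not copositive, or when $\delta$ is fixed and (C) fails.

\appendices

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

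Draw the code words independently and uniformly from the words of composition $v$ and weight $w$. Put $s=1/(1+\rho)$ and $U=\EE_X\prod_i\Lambda_{X_i}(Y_i)^s$. By~\cite[Theorem~5.6.1]{Gal68}, the maximum likelihood error probability $P_e$ is at most $M^\rho\EE_0U^{1+\rho}$ for $0\le\rho\le1$.

Let $O$ count the positions at which two independent words are both non-innocent. For uniform supports of size at most $w$,
\begin{equation}\label{eq:overlap}
\EE\binom Oj\le\binom wj\Big(\frac wn\Big)^j\le\frac{(w^2/n)^j}{j!}.
\end{equation}
The ratios $\EE_0[\Lambda_x^s\Lambda_{x'}^s]/(\EE_0\Lambda_x^s\,\EE_0\Lambda_{x'}^s)$ are bounded by a constant $z\ge1$ for $s\in[\frac12,1]$. Hence
\[
\EE_0U^2\le(\EE_0U)^2\,\EE z^O\le(\EE_0U)^2e^{zw^2/n}.
\]
Since $\EE_0U^{1+\rho}\le(\EE_0U^2)^{(1+\rho)/2}$ and $\EE_0U=\prod_x(\EE_0\Lambda_x^s)^{v_x}$,
\begin{equation}\label{eq:rc}
P_e\le\exp\Big(\rho k-\sum_xv_xe_x(\rho)+zw^2/n\Big).
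\end{equation}

Fix $\eta>0$ and take $n=\lceil(1+2\eta)^2N^2/\Gamma^2\rceil$. Let $v^*$ attain the minimum in~\eqref{eq:N}, so that $\sum_xv^*_x\beta_x=1$. All weights used below are $O(k+\ell)$, and so $w^2/n=O(\delta^2)$.

If one $\rho$ attains all the suprema, use the composition $\lceil(1+\eta)v^*\rceil$. Then~\eqref{eq:rc} is $O(e^{-(1+\eta)\ell})$, which is eventually below $\epsilon$. The LPD constraint eventually holds by~\eqref{eq:fixed}.

If instead $\delta\to0$, first choose a secret symbol $x$ with probability $v^*_x\beta_x$. Use the composition consisting of $\lceil(1+\eta)/\beta_x\rceil$ copies of $x$, together with $\lceil(1+\eta)v^*_{x'}\rceil$ copies of each $x'$ having $\beta_{x'}=0$. With the $\rho$ that attains $\beta_x$,~\eqref{eq:rc} is again $O(e^{-(1+\eta)\ell})$. Moreover, $\EE V=(1+\eta)v^*+O(1)$. By~\eqref{eq:mix}, the variational distance is at most $(1+o(1))\frac{1+\eta}{1+2\eta}\delta+O(\delta^2)$, which is eventually below $\delta$.

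In both cases, let $\eta\to0$.

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\subsection{Two lemmas}

Write $P_{\bx}$ for the Rx's output law given a word $\bx$. The first lemma is the change of measure used in~\cite{SGB}.

\begin{lemma}\label{lem:tilt}
Let $\bx,\bx'$ be at finite distance and differ in $w$ positions. Fix $0<s<1$, or $s=1$ if $\bx'$ is the innocent word. Let $T$ be the law proportional to $P_{\bx}^sP_{\bx'}^{1-s}$. If $T(\mathcal A)\ge1/2$, then for both $P=P_{\bx}$ and $P=P_{\bx'}$,
\[
P(\mathcal A)\ge\tfrac14\exp\big(-D(T\|P)-O(\sqrt w)\big).
\]
\end{lemma}
\begin{proof}
Under $T$, the variable $\log(dT/dP)$ has mean $D(T\|P)$ and variance $O(w)$. It exceeds its mean by more than two standard deviations with probability at most $1/4$. Integrate $(dT/dP)^{-1}$ with respect to $T$ over the rest of $\mathcal A$.
\end{proof}

The second lemma extracts a symmetric subcode by Ramsey's theorem, an idea taken from~\cite{Kom,Bli}. Its error term must scale with the weight rather than the length. This is arranged through Hilbert's inequality, in the manner of~\cite{KP}.

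\begin{lemma}\label{lem:ramsey}
Let $d_{\max}<\infty$. For $C,\kappa>0$ and $r\ge2$, there is a $J$ such that the following holds for all large $t$. Among any $J$ words of a common length and of weight at most $Ct$, with disjoint decoding sets and error probabilities at most $e^{-\theta t}$, some $r$ words have pairwise distances at least $(\theta-\kappa)t$.
\end{lemma}
\begin{proof}
For $s=1/2$, the two divergences in Lemma~\ref{lem:tilt} are $d(\bx,\bx')\pm\alpha(\bx,\bx')$, where $\alpha$ is antisymmetric and additive over positions. One of the two decoding sets has $T$-probability at most $1/2$. Therefore
\begin{equation}\label{eq:dalpha}
d(\bx,\bx')+|\alpha(\bx,\bx')|\ge\theta t-O(\sqrt t).
\end{equation}

On letters, write $\alpha(x,x')=\alpha(x,0)+\alpha(0,x')+\tilde\alpha(x,x')$. Then $\tilde\alpha$ vanishes if either argument is $0$. The vectors
\begin{align*}
f(\bx)&=\big(\alpha(\bx,\boldsymbol0)/\sqrt t,\ \sqrt t,\ (\mathbf 1\{x_i=y\})_{i,\,y\ne0}\big),\\
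f'(\bx)&=\big(\sqrt t,\ \alpha(\boldsymbol0,\bx)/\sqrt t,\ (\tilde\alpha(y,x_i))_{i,\,y\ne0}\big)
\end{align*}
have norm $O(\sqrt t)$, and $\alpha(\bx,\bx')=\langle f(\bx),f'(\bx')\rangle$. Hilbert's inequality~\cite{MV} states that the matrix with entries $1/(j'-j)$ and zero diagonal has operator norm at most $\pi$. Thus any $m$ of the words satisfy
\begin{equation}\label{eq:hilbert}
\Big|\sum_{j\ne j'}\frac{\alpha(\bx_j,\bx_{j'})}{j'-j}\Big|=O(mt).
\end{equation}

Colour each pair $j<j'$ according to whether $\alpha(\bx_j,\bx_{j'})$ is above $\kappa t/2$, below $-\kappa t/2$, or neither. Suppose that $m$ words, renumbered in order, form a clique of one of the first two colours. By antisymmetry, the left side of~\eqref{eq:hilbert} is then at least $\kappa tm(\log m-1)$. So $m$ is bounded independently of $t$. For large $J$, Ramsey's theorem gives a clique of $r$ words in the third colour, and~\eqref{eq:dalpha} completes the proof.
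\end{proof}

\subsection{Extraction of a subcode}\label{app:extract}

Put $t=k+\ell$ and pass to a subsequence with $(k,\ell)/t\to(a,b)$. The set
\[
F=\Big\{u\in\mathbb R_+^q:\sum_xu_x\beta_x(a,b)\ge1\Big\}
\]
is admissible, and $t\chi(F)\sim N(k,\ell)$. By Corollary~\ref{cor:det}(a), it suffices to prove~\eqref{eq:H}.

Suppose the probability in~\eqref{eq:H} stays above some $\gamma>0$ along a subsequence. By Markov's inequality, the transmitted word has error probability above $\ell\epsilon$ with probability at most $1/\ell$. So some code book contains at least $\gamma M/2$ words that satisfy the conditions inside~\eqref{eq:H} and have error probability at most $\ell\epsilon$.

Partition the compact set $\{u:|u|\le C,\ \operatorname{dist}(u,F)\ge\kappa\}$ into at most $k$ cells of vanishing diameter, and keep the words of the most populated cell. Along a further subsequence, this gives a point $u\notin F$ and deterministic codes with:
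\begin{itemize}
\item $M'\to\infty$ words, where $\log M'=at+o(t)$;
\item all error probabilities at most $\ell\epsilon=e^{-bt+o(t)}$, where $\ell\epsilon\to0$;
\item all compositions equal to $tu+o(t)$.
\end{itemize}

In case (ii), any two of these words may also be assumed to overlap in $o(t)$ positions. Indeed, given the secret variable and the weights, the supports are independent and uniform. By~\eqref{eq:overlap}, some two words of weight at most $C\sqrt n$ overlap in $j=\lceil t/\sqrt{\log t}\rceil$ or more positions with probability at most $M^2C^{2j}/j!\to0$. The code book can be chosen outside this event.

It remains to show that $u\in F$, which is a contradiction.

\subsection{High rates}

For $s\in[\frac12,1]$ and $\rho=(1-s)/s$, put
\[
R_s=\sum_xu_xD(P_{x,s}\|P_0),\qquad E_s=\sum_xu_xD(P_{x,s}\|P_x).
\]
These are continuous in $s$, with $E_1=0$ and $E_s+\rho R_s=\sum_xu_xe_x(\rho)$. Hence $u\in F$ as soon as
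\begin{equation}\label{eq:goal}
b+\rho a\le E_s+\rho R_s\quad\text{for some }s\in[\tfrac12,1).
\end{equation}

Lemma~\ref{lem:tilt} has the following consequence. If a word $\bx$ has composition $\lambda tu+o(t)$ and $\lambda R_s<a$, then
\begin{equation}\label{eq:sp}
P_{\boldsymbol0}(\mathcal A)\le e^{-at+o(t)}\quad\Longrightarrow\quad P_{\bx}(\mathcal A^c)\ge e^{-\lambda E_st-o(t)},
\end{equation}
because the premise excludes $T(\mathcal A)\ge1/2$.

Some decoding set has $P_{\boldsymbol0}$-probability at most $1/M'$. Applying Lemma~\ref{lem:tilt} to it with $s=1$ gives $a\le R_1$. If $b=0$, this says exactly that $u\in F$. Assume from now on that $b>0$.

If $a>R_{1/2}$, let $s^*$ be the least $s\in[\frac12,1]$ with $R_s=a$. Apply~\eqref{eq:sp} to the same decoding set with $\lambda=1$, and let $s\uparrow s^*$. This gives $b\le E_{s^*}$. Thus $s^*<1$ and~\eqref{eq:goal} holds.

If $a\le R_{1/2}$ in case (iii), then $a>0$ and $aE_{1/2}\ge bR_{1/2}\ge ab$. So $b\le E_{1/2}$, and~\eqref{eq:goal} holds with $s=1/2$.

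\subsection{Low rates}

Only cases (i) and (ii) with $a\le R_{1/2}$ remain. Put
\[
S=R_{1/2}+E_{1/2}=2\sum_xu_xd(x,0).
\]
By~\eqref{eq:goal}, it suffices to show that $a+b\le S$.

If $a>0$, fix $0<\lambda<a/R_{1/2}$. If $a=0$, take $\lambda=0$. Assign each position independently to a first part with probability $\lambda$, and otherwise to a second part. By Chebyshev's inequality, there is a split for which at least half of the words have compositions $\lambda tu+o(t)$ and $(1-\lambda)tu+o(t)$ on the two parts. Keep only those words.

Fix $\kappa>0$ and $r$ with $S/(r-1)<\kappa$. For the second parts $\bx_1,\dots,\bx_r$ of any $r$ words,
\[
d(\bx_j,\bx_{j'})=(1-\lambda)St+o(t)-\sum_iK(x_{j,i},x_{j',i}),
\]
where $K$ vanishes if either argument is $0$. In case (ii), the last sum is $o(t)$ for $j\ne j'$. In case (i), its total over all $r^2$ pairs $(j,j')$ is non-negative, by copositivity applied to the symbol counts in each position. In either case, for large $t$, some pair $j\ne j'$ has
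\[
d(\bx_j,\bx_{j'})\le\frac r{r-1}(1-\lambda)St+o(t)<(\theta-\kappa)t,\qquad\theta=(1-\lambda)S+2\kappa.
\]

For each output on the first part, the sections of the decoding sets are disjoint decoding sets for the second part. List the messages whose error probability with these sections is at most $e^{-\theta t}$. By Lemma~\ref{lem:ramsey}, every such list has fewer than $J$ members, where $J$ is a constant.

If $a=0$, there is only one list. It omits some message, since $M'\to\infty$, so $b\le\theta=S+2\kappa$.

If $a>0$, some message is listed with $P_{\boldsymbol0}$-probability at most $2J/M'$. By~\eqref{eq:sp}, when this message is sent it is unlisted with probability at least $e^{-\lambda E_{1/2}t-o(t)}$. It is then decoded wrongly with conditional probability above $e^{-\theta t}$. Hence
\[
b\le\lambda E_{1/2}+\theta=S-\lambda R_{1/2}+2\kappa.
\]
Letting $\kappa\to0$, and $\lambda\uparrow a/R_{1/2}$ when $a>0$, gives $a+b\le S$. Thus $u\in F$, and the theorem follows.

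\section{Proof of Theorem~\ref{thm:short}}\label{app:short}

\subsection{Finite distances}

Let $F$ be the closure of the set of vectors $\sum_j\lambda_j\bar p^{(j)}$ allowed in~\eqref{eq:Nex}. It is convex. It is closed under adding non-negative vectors, since point masses may be added to the family. It excludes $0$, since $\Delta(p)\le2d_{\max}|\bar p|$. So $F$ is admissible and $\chi(F)=N_{\rm ex}$.

For the converse, take $t=k+\ell\sim\ell$ and suppose~\eqref{eq:H} fails. The extraction in Appendix~\ref{app:extract} gives a point $u\notin F$ and subcodes with $(a,b)=(0,1)$. For any $r$ and $\kappa$, Lemma~\ref{lem:ramsey} supplies $r$ words with pairwise distances at least $(1-2\kappa)t$. Let $p^{(i)}$ be the empirical distribution of their letters in position $i$. Then
\[
\sum_i\bar p^{(i)}=tu+o(t),\qquad
\sum_i\Delta(p^{(i)})=\frac1{r^2}\sum_{j,j'}d(\bx_j,\bx_{j'})\ge\Big(1-\frac1r\Big)(1-2\kappa)t.
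\]
As $F$ is closed, letting $t\to\infty$, and then $r\to\infty$ and $\kappa\to0$, gives $u\in F$. So~\eqref{eq:H} holds, and Corollary~\ref{cor:det}(a) proves the converse.

For achievability, fix $\eta>0$ and choose a family with
\[
\sum_j\lambda_j\Delta(p^{(j)})\ge1+2\eta,\qquad\chi\Big(\sum_j\lambda_j\bar p^{(j)}\Big)\le(1+3\eta)N_{\rm ex}.
\]
Draw $M$ independent words, whose $j$th segments consist of $\lceil\lambda_j\ell\rceil$ independent letters of law $p^{(j)}$. By Hoeffding's inequality, a given pair has distance below $(1+\eta)\ell$ with probability exponentially small in $\ell$. The same holds for the event that a given composition has $\chi$ above $(1+4\eta)N_{\rm ex}\ell$. Since $k=o(\ell)$, some realisation avoids all these events. Its error probability is at most $Me^{-(1+\eta)\ell}\le\epsilon$.

Pad the words with innocent symbols to length $\lceil(1+5\eta)^2N_{\rm ex}^2\ell^2/\Gamma^2\rceil$, and apply one secret uniform permutation to all of them. The LPD constraint eventually holds by~\eqref{eq:fixed} and the convexity of variational distance. Let $\eta\to0$.

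\subsection{An infinite distance}

The key point is that innocent symbols cannot enlarge a zero-error code. If $M'\ge2$ words of composition $v$, of any length $n$, are pairwise at infinite distance, then
\begin{equation}\label{eq:fill}
\log M'\le\Theta(v).
\end{equation}
For two non-innocent symbols, this is closely related to Hansel's lemma~\cite{Han}.

To prove it, put $w=|v|$ and form all concatenations of $mw$ of the words. Each has $mw(n-w)$ innocent positions. Fill these, in order, with any word from a set attaining $A(m(n-w)v)$. The results have composition $mnv$ and contain no innocent symbol.

Two results from the same concatenation are separated by their fillings. Two different concatenations are separated at a position where both are non-innocent, because $d(x,0)<\infty$, and filling does not alter that position. Hence
\[
(M')^{mw}A(m(n-w)v)\le A(mnv).
\]
Taking logarithms, dividing by $m$ and letting $m\to\infty$ gives $w\log M'+(n-w)\Theta(v)\le n\Theta(v)$. This is~\eqref{eq:fill}.

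Now let $F$ be the closure of $\{v/\theta:v\in\mathbb Z^q_+,\ 0<\theta\le\log A(v)\}$. The inequality $A(v+v')\ge A(v)A(v')$ shows that $F$ is convex and closed under adding non-negative vectors. Also $\log A(v)\le|v|\log q$. So $F$ is admissible and $\chi(F)=N_0$.

Take $t=k$ and suppose~\eqref{eq:H} fails. Along a subsequence, some code book then has a fixed positive fraction of words that satisfy the conditions inside~\eqref{eq:H} and have error probability at most $\sqrt\epsilon$. A finite distance between two of them would be $O(k)=o(\ell)$, contradicting~\eqref{eq:pair}. So they are pairwise at infinite distance.

There are at most $(Ck+1)^q$ possible compositions, so $M'=e^{k-o(k)}$ of these words share one composition $v$. By~\eqref{eq:fill} and the definition of $\Theta$, $v/\log M'\in F$. Thus $\operatorname{dist}(v/k,F)\to0$, a contradiction. Corollary~\ref{cor:det}(a) proves the converse.

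For achievability, fix $v$ with $\chi(v)\le(1+\eta)N_0\log A(v)$. Encode each message as a concatenation of $\lceil k/\log A(v)\rceil$ words from a set attaining $A(v)$. Pad to length $\lceil(1+2\eta)^2N_0^2k^2/\Gamma^2\rceil$ and apply one secret uniform permutation. The error probability is zero, and the LPD constraint eventually holds by~\eqref{eq:fixed}. Let $\eta\to0$.

\end{document}
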